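# Composition of noiseless mechanisms: privacy for all but a few

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy with partial knowledge explains why an exact count can be safe to publish. Its main weakness is that it does not compose: two harmless counts can together reveal a record. Existing composition results avoid this by restricting how queries overlap.

We prove a composition theorem without such a restriction. Every deterministic mechanism has a subadditive *cost*, and a joint release is $(\varepsilon,\delta)$-private for everyone outside a set of size proportional to the total cost. This set is fixed before the data is drawn. For statistics of degree $d$ over independent, uncertain records, such as counts over $d$-way joins, a release of entropy $H$ exposes at most $H\,(\ln(1/\delta))^{d+o(1)}/\varepsilon^{2+o(1)}$ records. We show that all three exponents are optimal. The attacker may observe any number of records at no extra cost, while controlling $t$ records adds $t$ to $\ln(1/\delta)$.

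The theorem also covers thresholded real-valued statistics, order-independent streaming algorithms, and counts over locally correlated data.

## 1 Introduction

Differential privacy (DP) [DMNS06] rules out the exact publication of any non-constant statistic, because its attacker may know every record except the target. Exact statistics are nevertheless published all the time. Definitions with partial knowledge account for this by letting the attacker's uncertainty play the role of noise. Desfontaines, Mohammadi, Krahmer and Basin [DMKB19] separate passive from active attackers in this setting, and show that a single exact count is private with an exponentially small $\delta$.

Consider, however, an office that publishes thousands of exact tables about the same population. The tables overlap, and some of them count couples, households or contacts. If two cells differ by one person, that person is exposed. Subtler combinations, such as the parity of a sum of many cells, can have the same effect. No general theorem can therefore protect everybody.

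How far can this failure spread? Are the people at risk a small group, determined by the choice of tables, or does everyone bear some risk? Can all the others keep a negligible $\delta$? And is there a quantity that adds up across noiseless mechanisms, as $\varepsilon$ does in DP?

### 1.1 Approach and contributions

We keep $\varepsilon$ and $\delta$ fixed, and count the records for which the guarantee fails. Records are independent, and each possible value has probability at least $\lambda$. The attacker observes any part of each record, and chooses the values of any $t$ records. Our bounds involve

$$
r=2+t+\ln(1/\delta)\qquad\text{and}\qquad R\le r\cdot\lambda^{-C\sqrt{\ln(r/\varepsilon)}},
\tag{1}
$$

where $C$ is an absolute constant. For fixed $\lambda$, this is $r\,(r/\varepsilon)^{o(1)}$.

First, we define the cost of an arbitrary deterministic mechanism. Any family of mechanisms jointly protects all records outside a fixed set, whose size is at most $R/\varepsilon^2$ times the sum of their costs (Theorem 1). Replacing these records by public synthetic values makes the release private for everyone (Corollary 1).

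Second, we show that any statistic of degree $d$ and entropy $H$ exposes at most

$$R^d\,H/\varepsilon^2$$

records (Theorem 2). With $n$ records, $\delta=n^{-O(1)}$ and the other parameters constant, any $m$ counts of $d$-tuples thus expose at most $m(\ln n)^{d+1+o(1)}$ records.

Third, we prove a lower bound with the same exponents of $H$, $1/\varepsilon$, $\ln(1/\delta)$ and $t$ (Theorem 3).

Fourth, we apply the composition theorem to thresholded statistics, streaming algorithms and correlated data.

The proof runs the mechanism on a small random part of the database, completed in exponentially many synthetic ways. An attack that succeeds with a tiny probability $\delta$ on one output becomes easy to carry out on this table of outputs. Each exposed record therefore uses up a noticeable share of the table's entropy. For structured mechanisms, that entropy is small.

### 1.2 Related work

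Noiseless privacy was introduced in [Dua09, BBGLT11] and developed in [BGKS13, GK17, DMKB19]. Known composition results need additional structure.

- Bhaskar et al. [BBGLT11] refresh part of the data between queries, or treat special query families.
- Desfontaines et al. [DMKB19] assume a bound on the dependency between mechanisms, or merge $m$ binary questions into one question with $2^m$ sufficiently likely answers.
- Breutigam and Reischuk [BR26] answer each query on its own part of a random partition of the database.
- Bai et al. [BHGKM26] show that linear composition of the Pufferfish parameter forces DP-style inequalities. Our result is consistent with theirs, since the quantity that we add up is a number of exceptions.

To our knowledge, no earlier result gives $\delta\ll1/n$ to most individuals for an arbitrary family of exact overlapping counts, even for $d=1$.

Two classical arguments come close. Summing mutual informations bounds the number of exposed records by a quantity proportional to $H/\delta$, which is vacuous when $\delta<1/n$. Chang's inequality [IMR14] shows that each likely output exposes few records, but these records depend on the output. Example 1 shows that both limitations are real for general mechanisms.

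We borrow several tools. Lemma 1 is a form of hypercontractivity for erasures [NW16]. Lemma 2 adapts the second-moment analysis of random subcubes by Amireddy et al. [ABPSS24]; Klartag and Regev [KR11] sample small subsets of the sphere in a related way. Rejection sampling from a shared list is used in [HJMR10], and hiding a planted sample among fresh ones in [MNSZ22]. The new ingredients are the cost, and the multi-level estimator that gives the optimal exponent.

### 1.3 Background on existing definitions

We write $X\approx_{\varepsilon,\delta}Y$ if $\mathbb P[X\in S]\le e^\varepsilon\,\mathbb P[Y\in S]+\delta$ for every set $S$, and likewise with $X$ and $Y$ exchanged. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1)$, $\lambda\in(0,1/2]$, and $t\ge0$ is an integer. Entropy $H$ and mutual information $I$ are in nats.

A database $D\sim\theta$ consists of independent records $D(1),\dots,D(n)$. Record $j$ takes values in a finite set $\mathcal T_j$, and each value has probability at least $\lambda$. The records need not be identically distributed. We write $D_J$ for the records indexed by $J$, and also use $\theta$ for the marginals of $\theta$.

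The background knowledge $B$ is given by $B(j)=\kappa_j(D(j))$, for arbitrary functions $\kappa_j$. A record can thus be known, unknown, or known in some attributes only. Two values $a,b\in\mathcal T_i$ are *compatible* if $\kappa_i(a)=\kappa_i(b)$. Mechanisms are deterministic unless stated otherwise.

Two notions are defined in [DMKB19]. *Active* partial knowledge DP (APKDP) requires indistinguishability of $D(i)=a$ and $D(i)=b$ for every value of the attacker's knowledge. *Passive* partial knowledge DP (PPKDP) averages $\delta$ over this knowledge. For compatible values, $B$ has the same law in both cases, so the PPKDP condition reads

$$(B,\mathcal M(D))_{|D(i)=a}\approx_{\varepsilon,\delta}(B,\mathcal M(D))_{|D(i)=b}.$$

## 2 Exposed records

We combine the two attackers and state the guarantee for each record separately. We also allow a set $E$ of records to be disclosed entirely.

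**Definition 1 (Protected and exposed records).** For $E\subseteq[n]$, the attacker's *view* is $V_E(D)=(B,D_E,\mathcal M(D))$. An index $i\notin E$ is *protected given $E$* if

$$V_E(D)_{|D_A=v,\,D(i)=a}\approx_{\varepsilon,\delta}V_E(D)_{|D_A=v,\,D(i)=b}$$

for all $A\subseteq[n]\setminus\{i\}$ with $|A|\le t$, all values $v$ of $D_A$, and all compatible $a,b$. Otherwise, $i$ is *exposed given $E$*. We omit "given $E$" when $E$ is empty.

An index that is protected given $E$ is also protected, by post-processing. For $t=0$, protection is the PPKDP condition at index $i$. For constant $\kappa_j$, it is the APKDP condition against attackers who hold at most $t$ other records.

One might hope that a short output can only expose a few records. This is false.

**Example 1 (Addressing).** The database has $m$ address bits and $2^m$ data bits, all uniform. The mechanism releases the address and the data bit that it points to. The output has only $m+1$ bits. Yet each data bit is published with probability $2^{-m}$, so all of them are exposed when $\delta<2^{-m}$.

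Mechanisms like this one are the reason to require $\delta\ll1/n$. Output entropy does not detect them. To do so, we will run the mechanism on the same data bits with many different addresses.

## 3 The cost of a mechanism

### 3.1 Probes

Let $q$ be the least integer with $q\ge5$ and $e^{q^2}\ge10r/\varepsilon$. The other parameters are as follows.

| Parameter | Role |
|---|---|
| $\sigma=e^q$ | Progress per level |
| $k$, the least integer with $\sigma^k\ge r$ | Number of levels |
| $\eta=\varepsilon/(20q)$ | Unit of error |
| $s=\lceil12\sigma/\lambda\rceil$ | Candidates used for averaging |
| $L=\lceil2q(q+1)\lambda^{-q}s\sigma^k\rceil$ | Blocks per level |
| $K=4(L/\eta)^{1/q}$ | Cap on likelihood ratios |
| $N_1=\lceil K\ln(L/\eta)\rceil$ | Candidates used for selection |
| $N_0=N_1+s$ | Candidates used by the estimator |
| $N=\lceil2\lambda^{-q}N_0\rceil$ | Candidates per block |
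| $R=\max(kLN,\ 512s^k/\lambda)$ | Final overhead |

We have $1\le k\le q$ and $\sigma^k\le\sigma r$. Since $q\ge5$,

$$\ln(1/\eta)\le\ln(20q)+q^2\le\sigma/4.\tag{2}$$

Both $L$ and $s^k\le(13/\lambda)^q\sigma r$ are at most $r\lambda^{-O(q)}$. Moreover $L/\eta\le e^{q^2}\lambda^{-O(q)}$, so $K$ and $N$ are at most $\lambda^{-O(q)}$. As $q=O(\sqrt{\ln(r/\varepsilon)})$, this proves (1).

**Definition 2 (Probe).** One *level* on an index set $\mathcal I$ is drawn as follows. Independently, each index is passed on to a set $\mathcal I'$ with probability $1/s$, and is otherwise placed uniformly in one of $L$ blocks $P_1,\dots,P_L$. Each block receives a list of *candidates*, which are independent samples of its records from $\theta$.

A *$j$-level probe* $\Pi$ repeats this $j$ times, each time on the indices just passed on. The indices that pass all levels form the *hidden set* $Q$. A *context* $\omega$ chooses one list position in each of the $jL$ blocks. It defines an assignment $y_\omega$ of the records outside $Q$.

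**Definition 3 (Cost).** Let $\Pi$ be a $k$-level probe on $[n]$ with $N$ candidates per block, independent of $D$. The *table* and the *cost* of $\mathcal M$ are

$$T=\big(\mathcal M(D_Q,y_\omega)\big)_{\omega\in[N]^{kL}}\qquad\text{and}\qquad\mathcal C(\mathcal M)=H(T\mid\Pi,B).$$

The probe appears only in the analysis, and its law does not depend on $\mathcal M$.

**Proposition 1.** For all mechanisms and every function $g$,

$$\mathcal C\big((\mathcal M_1,\mathcal M_2)\big)\le\mathcal C(\mathcal M_1)+\mathcal C(\mathcal M_2)\qquad\text{and}\qquad\mathcal C(g\circ\mathcal M)\le\mathcal C(\mathcal M).$$

*Proof.* The table of a pair is the pair of tables, and the table of $g\circ\mathcal M$ is a function of the table of $\mathcal M$. ∎

### 3.2 Estimating rare events

We now show that a probe can measure events of probability as small as $e^{-r}$. A *$u$-density* on $\mathcal I$ is a function $f$ of the records in $\mathcal I$ with $0\le f\le e^u$ and $\mathbb E_\theta f=1$. For $J\subseteq\mathcal I$, we write $f_J=\mathbb E_\theta[f(x)\mid x_J]$.

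**Lemma 1.** Let $f$ be a $u$-density, and let $J$ contain each index independently with probability $\rho>0$. For every integer $m\ge1$,

$$\mathbb E_J\,\mathbb E_\theta\, f_J^{\,m+1}\le\exp\big(m(m+1)\lambda^{-m}\rho u\big).$$

*Proof.* Let $\tau=m\lambda^{-m}\rho$. If $\tau\ge1$, the claim follows from $f_J\le e^u$, so assume $\tau<1$.

Let $g\ge0$ be a function of one record with mean $1$. Then $g\le1/\lambda$, and Taylor's formula at $1$ gives

$$\mathbb Eg^{m+1}\le1+\tfrac{m(m+1)}2\lambda^{1-m}\operatorname{Var}g,\qquad\mathbb Eg^{1+\tau}\ge1+\tfrac{\tau(1+\tau)}2\lambda\operatorname{Var}g.$$

With Bernoulli's inequality, we obtain

$$\rho\,\mathbb Eg^{m+1}+1-\rho\le1+\tfrac{m+1}2\tau\lambda\operatorname{Var}g\le\big(\mathbb Eg^{1+\tau}\big)^{\frac{m+1}{1+\tau}}.$$

So, for one record, the positive linear map $g\mapsto g_J$ is a contraction from $L^{1+\tau}$ to $L^{m+1}$, where the second norm also averages over $J$. Since $1+\tau\le m+1$, a tensor product of such maps is again a contraction: apply one factor at a time, and exchange the norms by Minkowski's integral inequality. We conclude using $\mathbb Ef^{1+\tau}\le e^{\tau u}$. ∎

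Consider one level. Let $z$ be an array of $s$ candidates per block, and let $x$ be an assignment of $\mathcal I'$. For a function $h$, define

$$\bar h(x,z)=s^{-L}\sum_{\omega\in[s]^L}h(x,z_\omega),$$

where $z_\omega$ takes entry $\omega_l$ in block $l$. We write $\mathbb E_0$ for the expectation over the random partition and independent samples $x,z$ from $\theta$. Clearly $\mathbb E_0\bar h=\mathbb E_\theta h$. The next lemma shows that this averaging flattens a density.

**Lemma 2.** If $f$ is a $u$-density with $u\le\sigma^k$, then $\mathbb E_0\bar f^{\,2}\le e^{u/(2\sigma)}$.

*Proof.* Fix $\omega,\omega'$ that agree in $G$ blocks. Let $J$ be the union of these blocks and $\mathcal I'$. The assignments $(x,z_\omega)$ and $(x,z_{\omega'})$ coincide on $J$ and are independent elsewhere. Each index lies in $J$ independently, with probability at most $1/s+G/L$. Lemma 1 with $m=1$ gives

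$$\mathbb E_0[f(x,z_\omega)f(x,z_{\omega'})]=\mathbb Ef_J^2\le\exp\Big(\frac{2u}\lambda\Big(\frac1s+\frac GL\Big)\Big).$$

For uniform $\omega,\omega'$, the variable $G$ is binomial with parameters $L$ and $1/s$. Since $\alpha=2u/(\lambda L)\le1$, we have $\mathbb Ee^{\alpha G}\le e^{2\alpha L/s}$. Thus $\mathbb E_0\bar f^{\,2}\le e^{6u/(\lambda s)}\le e^{u/(2\sigma)}$. ∎

This second moment can still be huge, so the mean of $\bar f$ may come from rare arrays $z$. The next lemma lets us find such arrays inside a slightly longer list of candidates.

**Lemma 3.** Let $f$ be a $u$-density with $u\le\sigma^k$, and consider one level with $N_1$ candidates per block. There is a randomized rule that either fails or selects one candidate per block, such that:

1. given the partition, each assignment $y$ of $\mathcal I\setminus\mathcal I'$ is selected with probability at most $f_{\mathcal I\setminus\mathcal I'}(y)\,\theta(y)$;
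2. the overall probability of failure is at most $3\eta$.

*Proof.* Write $f_l=f_{P_1\cup\dots\cup P_l}$, so that $f_0=1$. Call step $l$ *good* for an assignment if $\eta\le f_l\le Kf_{l-1}$.

Suppose that the first $l-1$ blocks have been selected, with good steps. As a function of the value $y_l$ of block $l$, let $\varphi=f_l/f_{l-1}$ if step $l$ is good, and $\varphi=0$ otherwise. Then $\varphi\le K$, and its mean $\mu$ is at most $1$. Scan the candidates, accept each with probability $\varphi/K$, and stop at the first acceptance. This returns $y_l$ with probability

$$\varphi(y_l)\theta(y_l)\cdot\frac1K\sum_{c=0}^{N_1-1}(1-\mu/K)^c\ \ge\ \beta\,\varphi(y_l)\theta(y_l),$$

where $\beta=1-(1-1/K)^{N_1}$. Discard the result with the probability that turns this inequality into an equality. The rule fails if some block yields no candidate.

The product over blocks telescopes. An assignment $y$ is selected with probability $\beta^Lf_L(y)\theta(y)$ if all its steps are good, and with probability $0$ otherwise. This proves the first claim.

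We have $\beta^L\ge1-Le^{-N_1/K}\ge1-\eta$. It remains to show that all steps are good with probability at least $1-2\eta$, when the records are drawn from $f\theta$ independently of the partition.

Let $\mathcal A_l$ be the event that $l$ is the first index with $f_l<\eta$. It depends only on the first $l$ blocks, so its probability is $\mathbb E_\theta[f_l\mathbf 1_{\mathcal A_l}]\le\eta\,\mathbb P_\theta[\mathcal A_l]$. These events are disjoint, so their total probability is at most $\eta$.

Next, condition on the first $l-1$ blocks and on their values, with $f_{l-1}\ge\eta$. By (2), $g=f/f_{l-1}$ is a $2\sigma^k$-density on the remaining indices. Each of these lies in $P_l$ independently, with probability at most $s/L$. The conditional probability that $f_l/f_{l-1}=g_{P_l}$ exceeds $K$ is

$$\mathbb E\big[g_{P_l}\mathbf 1\{g_{P_l}>K\}\big]\le K^{-q}\,\mathbb Eg_{P_l}^{\,q+1}\le eK^{-q}\le\eta/L,$$

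where the expectations are over $P_l$ and $\theta$, and we used Lemma 1 and the choice of $L$. A union bound over $l$ finishes the proof. ∎

Together, the two lemmas turn a $\sigma^j$-density into a $\sigma^{j-1}$-density on the indices that are passed on. Iterating gives an estimator with a bounded second moment.

**Proposition 2.** Let $1\le j\le k$, and let $f$ be a $\sigma^j$-density on $\mathcal I$. Let $\Pi$ be a $j$-level probe on $\mathcal I$ with $N_0$ candidates per block, and let $x\sim\theta$ be independent of $\Pi$.

There is a randomized procedure, depending on $f$, with the following properties. For any function $h\ge0$, it reads only $\Pi$ and the values $h(x_Q,y_\omega)$, and returns a number $\Psi(h)\ge0$ such that:

1. $\mathbb E\Psi(h)\le\mathbb E_\theta h$;
2. if $h\le f$, then $\mathbb E\Psi(h)\ge\mathbb E_\theta h-5j\eta$ and $\mathbb E\Psi(h)^2\le2$.

*Proof.* For $j=1$, return $\bar h$, computed on the first $s$ candidates of each block. It is unbiased, and for $h\le f$, Lemma 2 bounds its second moment by $e^{1/2}$.

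For $j>1$, apply Lemma 3 to the first $N_1$ candidates of the first level. Return $0$ if the rule fails. Otherwise, form an array $z$ with $s$ entries per block. In each block, put the selected candidate at an independent uniform position, and fill the other positions from the $s$ unused candidates.

Given the partition, write the probability of obtaining $z$ as $w(z)$ times its probability under independent sampling. Averaging the first claim of Lemma 3 over the positions gives

$$w(z)\le s^{-L}\sum_\omega f_{\mathcal I\setminus\mathcal I'}(z_\omega)=\mathbb E_x\bar f(x,z)=:U(z).$$

We have $\mathbb E_0U=1$, and the second claim of Lemma 3 gives $\mathbb E_0w\ge1-3\eta$.

Let $M=\exp(\sigma^{j-1})$. When $U(z)>0$, which holds whenever the rule succeeds, define a function on $\mathcal I'$ by

$$h'(\cdot)=\min\big(\bar h(\cdot,z)/U(z),\,M\big).$$

The function $f'$ has mean at most $1$. A suitable convex combination $f^+$ of $f'$ and the constant $M$ is therefore a $\sigma^{j-1}$-density with $f^+\ge f'$. Run the $(j-1)$-level procedure for $f^+$ on the function $h'$, using the remaining levels, and return its result. Every value of $h'$ that it reads can be computed from the given values of $h$. Given $\mathcal I'$, the remaining levels and $x$ are independent of the choices made so far, so the induction hypothesis applies.

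For the first claim, induction and $w\le U$ give

$$\mathbb E\Psi(h)\le\mathbb E_0[wh']\le\mathbb E_0\bar h=\mathbb E_\theta h.$$

Now let $h\le f$. Then $h'\le f^+$, so the second moment is at most $2$, and

$$\mathbb E\Psi(h)\ge\mathbb E_0[wh']-5(j-1)\eta.$$

Where $U=0$, we have $\bar h=w=0$. Elsewhere,

$$\bar h-wh'=\Big(1-\frac wU\Big)\bar h+w\Big(\frac{\bar h}U-M\Big)_+\le\Big(1-\frac wU\Big)\bar f+\bar f\,\mathbf 1\{\bar f>MU\}.$$

The first term on the right has expectation $\mathbb E_0[U-w]\le3\eta$. By Lemma 2 and (2), the second has expectation at most

$$\mathbb E_0\big[\bar f\,\mathbf 1\{U<\eta\}\big]+\frac{\mathbb E_0\bar f^{\,2}}{M\eta}\le\eta+\frac{\exp(-\sigma^{j-1}/2)}\eta\le2\eta.$$

Thus $\mathbb E_0[wh']\ge\mathbb E_\theta h-5\eta$, which completes the induction. ∎

## 4 Composition

The output of a mechanism may carry only about $\delta$ nats of information on an exposed record. Its table must carry far more.

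**Lemma 4.** If $i\notin E$ is exposed given $E$, then

$$I\big(D(i);T\mid\Pi,B,D_E\big)\ge\varepsilon^2/R.$$

*Proof.* By assumption, there are $A$, $v$, compatible values $a,b$, and a set $S$ such that $p_a>e^\varepsilon p_b+\delta$, where

$$p_c=\mathbb P[V_E(D)\in S\mid D_A=v,\ D(i)=c].$$

Let $\mathcal I=[n]\setminus(A\cup\{i\})$. For $c\in\{a,b\}$ and an assignment $x$ of $\mathcal I$, set

$$h_c(x)=\mathbf 1\{V_E(x,v,c)\in S\}/p_a.$$

Since $p_a>\delta$, the function $h_a$ is a $\sigma^k$-density. Moreover $\mathbb E_\theta h_b\le e^{-\varepsilon}$. We proceed in three steps.

*Step 1: the probe contains the attacker's choice.* Say that a candidate *matches* if it agrees with $v$ on the indices of $A$ in its block. Let $\mathcal G$ be the event that $i\in Q$, that $A\cap Q=\emptyset$, and that every block has at least $N_0$ matching candidates.

The first condition has probability $s^{-k}$ and is independent of the others. We bound the probability that the others fail.

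- The set $A$ meets $Q$ with probability at most $t/s^k\le1/24$.
- Since $L\ge\sigma r$, some block contains more than $q$ indices of $A$ with probability at most $t^{q+1}L^{-q}\le r\sigma^{-q}\le1/10$.
- In a block with at most $q$ such indices, the number of matches is binomial with mean at least $2N_0$. By the Chernoff bound, it is below $N_0$ with probability at most $e^{-N_0/4}\le\eta/L$. All blocks together contribute at most $k\eta\le1/20$.

Hence $\gamma=\mathbb P[\mathcal G]\ge s^{-k}/2$.

On $\mathcal G$, keep the first $N_0$ matching candidates of each block, and delete the indices in $A\cup\{i\}$. The event and this choice depend only on the placement of $A\cup\{i\}$ and on the candidates' values on $A$. So, conditionally on $\mathcal G$, the result is distributed as a $k$-level probe on $\mathcal I$ with $N_0$ candidates per block.

*Step 2: the table gives a test.* Let $W=(T,\Pi,B_{[n]\setminus\{i\}},D_E)$, and let $\mu_c$ be its law given $D(i)=c$. When $D(i)\in\{a,b\}$, we know that $B(i)=\kappa_i(a)$, so $W$ determines $V_E(D_Q,y_\omega)$ for every context. Indeed, the output is in $T$, the disclosed information on $Q$ is in $B$ and $D_E$, and the other records are in $\Pi$.

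Apply Proposition 2 with $f=h_a$ to the probe from Step 1. This gives a single randomized function $Z\ge0$ of $W$, equal to $\mathbf 1_{\mathcal G}\Psi(h_c)$ when $D(i)=c$, for both $c=a$ and $c=b$. Since $5k\eta\le\varepsilon/4$,

$$\mathbb E_{\mu_a}Z-\mathbb E_{\mu_b}Z\ge\gamma\big(1-\varepsilon/4-e^{-\varepsilon}\big)\ge\gamma\varepsilon/4,\qquad\mathbb E_{\mu_a}Z^2\le2\gamma.$$

Averaging over the coins of $Z$ preserves both inequalities, so we take $Z$ to be deterministic.

*Step 3: the test gives information.* Let $\mathsf d=\lVert\sqrt{\mu_a}-\sqrt{\mu_b}\rVert_2$ be the Hellinger distance. Pointwise, $\mu_a-\mu_b\le2\sqrt{\mu_a}\,\lvert\sqrt{\mu_a}-\sqrt{\mu_b}\rvert$. Multiplying by $Z$ and applying Cauchy–Schwarz gives $\gamma\varepsilon/4\le2\sqrt{2\gamma}\,\mathsf d$, so $\mathsf d^2\ge\gamma\varepsilon^2/128$.

Let $\bar\mu$ be the law of $W$ given $B(i)=\kappa_i(a)$. Both $a$ and $b$ have probability at least $\lambda$, and the Kullback–Leibler divergence dominates the squared Hellinger distance. With the triangle inequality,

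$$I(D(i);W\mid B(i))\ge\lambda\big(\mathrm{KL}(\mu_a\Vert\bar\mu)+\mathrm{KL}(\mu_b\Vert\bar\mu)\big)\ge\frac{\lambda\mathsf d^2}2\ge\frac{\lambda\varepsilon^2}{512s^k}\ge\frac{\varepsilon^2}R.$$

The components of $W$ other than $T$ are jointly independent of $D(i)$. The left-hand side therefore equals $I(D(i);T\mid\Pi,B,D_E)$. ∎

**Theorem 1 (Composition).** Let $\mathcal M=(\mathcal M_1,\dots,\mathcal M_m)$ be the joint release of arbitrary deterministic mechanisms. There is a set $E\subseteq[n]$ with

$$|E|\le\frac R{\varepsilon^2}\,\mathcal C(\mathcal M)\le\frac R{\varepsilon^2}\sum_{j=1}^m\mathcal C(\mathcal M_j)$$

such that every $i\notin E$ is protected given $E$.

*Proof.* Let $\Phi(E)=H(T\mid\Pi,B,D_E)$. Start with $E=\emptyset$, where $\Phi=\mathcal C(\mathcal M)$. While some $i\notin E$ is exposed given $E$, add it to $E$. By Lemma 4, each addition lowers $\Phi$ by at least $\varepsilon^2/R$. Since $\Phi\ge0$, the first bound follows. The second is Proposition 1. ∎

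The set $E$ does not depend on the data, on the output, or on which records the attacker controls.

Removing vulnerable records can make others vulnerable, an effect known in machine learning as the *privacy onion* [CJZPTT22]. Because Theorem 1 holds given $E$, a single removal is enough here.

**Corollary 1.** Let $E$ be as in Theorem 1, and let $D'\sim\theta$ be independent of $D$. The mechanism that publishes $D'_E$ and $\mathcal M(D'_E,D_{[n]\setminus E})$ protects every record.

*Proof.* For $i\in E$, the view depends on $D(i)$ only through $B(i)$. For $i\notin E$, condition on $D_A=v$ and on $D(i)$. The component $B_E$ is independent of the rest of the view, and its law does not depend on $D(i)$. The rest is a function of $V_E(D'_E,D_{[n]\setminus E})$, to which Theorem 1 applies with the controlled set $A\setminus E$. ∎

This mechanism uses no secret randomness, and all its answers are exact on one common database.

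## 5 Applications

### 5.1 Counting queries of bounded degree

**Definition 4 (Degree).** A function $F$ from databases to an abelian group has *degree at most $d$* if $F(D)=\sum_{|J|\le d}F_J(D_J)$ for some functions $F_J$.

Counts over arbitrary subpopulations have degree $1$. Counts over $d$-way joins have degree at most $d$. So do counts of subgraphs with $d$ edges, when the records are the possible edges of a graph. A tuple of functions of degree at most $d$ again has degree at most $d$.

**Lemma 5.** Let $F$ have degree at most $d$, with $d\ge1$. There is a fixed set $\Omega$ of at most $R^{d-1}$ contexts with the following property. Every entry of the table of $F$ is an integer combination of the entries in $\Omega$, plus a term determined by $\Pi$. The coefficients do not depend on $D$.

*Proof.* Let $\Omega$ consist of the contexts that differ from $(1,\dots,1)$ in at most $d-1$ blocks. Then $|\Omega|\le(1+kL(N-1))^{d-1}\le R^{d-1}$.

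The terms $F_J$ with $J\cap Q=\emptyset$ are determined by $\Pi$ and $\omega$. Let $G(\omega)$ be the sum of the other terms. Each of them depends on at most $d-1$ coordinates of $\omega$.

For $\omega\notin\Omega$, choose a set $X$ of $d$ coordinates where $\omega$ is not $1$. For $Y\subseteq X$, let $\omega^Y$ be obtained by resetting the coordinates in $Y$ to $1$. Every term of $G$ ignores some coordinate of $X$, so

$$\sum_{Y\subseteq X}(-1)^{|Y|}G(\omega^Y)=0.$$

The claim follows by induction on the number of coordinates different from $1$. ∎

**Theorem 2.** Let $\mathcal M$ have degree at most $d$, with $d\ge1$. There is a set $E$ with

$$|E|\le\frac{R^d}{\varepsilon^2}\,H(\mathcal M(D)\mid B)$$

such that every $i\notin E$ is protected given $E$.

*Proof.* For a fixed context, the database $(D_Q,y_\omega)$ has law $\theta$. Its background knowledge is a function of $(\Pi,B)$. Each entry of the table thus has entropy at most $H(\mathcal M(D)\mid B)$, given $(\Pi,B)$. By Lemma 5, $\mathcal C(\mathcal M)\le R^{d-1}H(\mathcal M(D)\mid B)$, and Theorem 1 applies. ∎

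For $m$ counts of $d$-tuples, the entropy is at most $m\ln(n^d+1)$. Fix $d$, $\lambda$ and $\varepsilon$, and take $\delta=n^{-O(1)}$ and $t=O(\ln n)$. Then any $n/(\ln n)^{d+2}$ such counts can be published exactly, and only $o(n)$ records are exposed. For comparison, $O(n/\ln n)$ well-chosen linear counts determine an entire binary database [ER63].

**Remark.** For $t=0$, a one-level probe gives a fully explicit bound. Take $k=1$, $L=\lceil2r/\lambda\rceil$ and $N=N_0=s=\lceil12r/\lambda\rceil$. The proof of Lemma 2 then gives $\mathbb E_0\bar f^{\,2}\le e^{1/2}$ for every $r$-density, so Lemma 4 can use $\Psi(h)=\bar h$ and $\mathcal G=\{i\in Q\}$. This yields

$$|E|\le512\,s\,(Ls)^{d-1}H(\mathcal M(D)\mid B)/(\lambda\varepsilon^2).$$

The exponent of $r$ is $2d-1$, which is already optimal for $d=1$. The additional levels reduce it to $d$.

### 5.2 Optimality

Theorem 2 limits how well a mechanism of low degree can imitate Example 1. The following construction shows that it can do so up to this limit.

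**Theorem 3.** Let $d\ge1$, $\varepsilon\le1/8$ and $\delta\le\min(\varepsilon^{24},e^{-2d})$. There are families of counting queries of degree at most $d$ over uniform bits, with no passive knowledge and with arbitrarily large output entropy $H$, that expose at least

$$c_d\cdot\frac{r^{d-1}}{\ln(r/\varepsilon)}\Big(\frac{\ln(1/\delta)}{\varepsilon^2}+t\Big)\cdot H$$

records. Here $c_d>0$ depends only on $d$.

*Proof.* Let $\ell=\ln(1/\delta)$, so that $\ell\ge49$, and set

$$t'=\lfloor t/2\rfloor,\qquad b=t'+\lfloor\ell/2\rfloor,\qquad g=\lfloor\ell/(64\varepsilon^2)\rfloor.$$

Then $b\ge\max(d,r/3)$ and $g\ge1/\varepsilon$. Choose any $m\ge b$.

The database contains address bits $y_1,\dots,y_b$. For each $c\in[m]$ and each $J\subseteq[b]$ of size $d-1$, it also contains a separate group $G_{c,J}$ of $g+t'$ bits. The mechanism releases $y$ and the $m$ counts

$$F_c=\sum_{|J|=d-1}\ \prod_{j\in J}y_j\sum_{i\in G_{c,J}}D(i).$$

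Its entropy is at most $b\ln2+m\ln\big(1+\binom b{d-1}(g+t')\big)=O_d(m\ln(r/\varepsilon))$. It tends to infinity with $m$, since the counts are independent given $y$. It suffices to show that all $m\binom b{d-1}(g+t')$ group members are exposed.

Let $i\in G_{c,J}$. The attacker sets $t'$ other members of this group to $0$, and sets $t'$ address bits to agree with the indicator vector of $J$. With probability $2^{-\lfloor\ell/2\rfloor}\ge\delta^{1/2}$, the whole address equals this vector. In that case $F_c$ is a sum of $g$ uniform bits, one of which is $D(i)$.

Let $u=\lceil(1/2+\varepsilon)g\rceil$, so that $u/g\le1/2+2\varepsilon$. Let $p_a$ be the probability that this sum equals $u$, given $D(i)=a$. Then $p_1/p_0=u/(g-u)\ge e^{4\varepsilon}$. The standard entropy bound on binomial coefficients gives

$$p_1\ge\binom gu2^{-g}\ge\frac{e^{-16\varepsilon^2g}}{g+1}\ge\frac{\varepsilon^2\delta^{1/4}}\ell.$$

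Using $\varepsilon^3\ge\delta^{1/8}$ and $\ell<e^{\ell/8}$, we get

$$p_1-e^\varepsilon p_0\ge(1-e^{-3\varepsilon})p_1\ge\varepsilon p_1>\delta^{1/2}.$$

The event that $y$ is the indicator of $J$ and $F_c=u$ therefore violates $(\varepsilon,\delta)$-indistinguishability. ∎

For fixed $d$ and $\lambda$, Theorems 2 and 3 match up to a factor $(r/\varepsilon)^{o(1)}$ whenever $t=O(\ln(1/\delta))$ or $\varepsilon$ is constant.

They also quantify the difference between the two attackers of [DMKB19]. Passive knowledge never increases the upper bound. Control of $t$ records exposes $t^{d+o(1)}$ records per nat of output in the worst case, when the other parameters are fixed.

### 5.3 Thresholding and streaming

An exact sum with real weights can encode the whole database, and Theorem 2 then says nothing. In practice, such sums are rounded or compared with thresholds before they are published. The cost takes this into account.

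**Proposition 3.**

1. Let $F$ take values in $\mathbb R^p$ and have degree at most $d$. Suppose that $\mathcal M(D)$ is determined by the signs of $m$ polynomials of degree at most $\Delta$, evaluated at $F(D)$, where $d,m,\Delta\ge1$. Then
$$\mathcal C(\mathcal M)\le pR^{d-1}\big(R+\ln(8e\Delta m)\big).$$
2. Suppose that a deterministic algorithm with $b$ bits of memory computes $\mathcal M$ in one pass over the pairs $(j,D(j))$, in whatever order they arrive. Then $\mathcal C(\mathcal M)\le b\ln2$.

*Proof.* For the first claim, fix $\Pi$. By Lemma 5, the table of $F$ is an affine function of $v\le pR^{d-1}$ real numbers. There are $N^{kL}\le e^R$ contexts. So the table of $\mathcal M$ is determined by the signs of $m'\le me^R$ polynomials of degree at most $\Delta$ in these numbers.

By Warren's theorem [War68], in the form that allows zero signs [GJ95], such polynomials have at most $(8e\Delta m'/v)^v$ sign patterns when $m'\ge v$. Otherwise they have at most $3^v$. In both cases, the table takes at most $(8e\Delta m')^v$ values.

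For the second claim, let the algorithm read the records in $Q$ first. Its state and $\Pi$ then determine the whole table. ∎

The first bound depends neither on $n$ nor on the weights. It covers the outcomes of weighted votes, and survey-weighted tables with finitely many rounding levels and suppression of small cells. By Cramer's rule, it also covers least-squares coefficients rounded to a finite grid. Theorem 1 allows all these mechanisms to be combined with each other and with exact counts.

### 5.4 Correlated data

To handle correlations, [DMKB19] express a distribution as a function of independent parameters. Even an ordinary count is then a nonlinear function of these parameters, so Theorem 2 is needed with $d>1$.

Let $\phi_1,\dots,\phi_n$ be independent parameters whose values each have probability at least $\lambda$. Let each record $X(j)$, for $j\le n'$, be a function of a set $J_j$ of at most $w$ parameters. These could describe a person, their household and their region. One parameter may influence arbitrarily many records.

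**Corollary 2.** Let $\mathcal M$ release $m$ counts, each of the form $\sum_jg_j(X(j))$ with $g_j$ taking values in $\{0,1\}$. Compute $R$ for the parameters $\varepsilon/w$, $\delta/(3w)$ and $t=w-1$. There is a set $E$ of at most

$$w^2R^w\,m\ln(n'+1)/\varepsilon^2$$

parameters with the following property. For every record $j$, every value $v$ of $\phi_{J_j\cap E}$, and all values $a,b$ of $X(j)$ that are possible given $v$,

$$(\phi_E,\mathcal M(X))_{|\phi_{J_j\cap E}=v,\,X(j)=a}\approx_{\varepsilon,\delta}(\phi_E,\mathcal M(X))_{|\phi_{J_j\cap E}=v,\,X(j)=b}.$$

*Proof.* As a function of $\phi$, the release has degree at most $w$ and entropy at most $m\ln(n'+1)$. Apply Theorem 2 to the parameters.

Two assignments of $\phi_{J_j}$ that extend $v$ are linked by at most $w$ changes of one parameter outside $E$. Each change is covered by Definition 1, with the other parameters of $J_j$ as the controlled set. Chaining the inequalities gives $(\varepsilon,\delta)$-indistinguishability, since $we^\varepsilon\delta/(3w)\le\delta$. Finally, average over the assignments that produce $a$ and over those that produce $b$. ∎

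In other words, beyond the values of a short list of parameters, the counts reveal little about any record.

### 5.5 Limitations

First, the mechanisms must be chosen in advance. This is necessary, because Example 1 can be implemented by $m+1$ adaptively chosen linear counts.

Second, Theorem 2 needs a lower bound $\lambda$ when $d\ge2$. If the address in Example 1 is a single record with $2^m$ values, the mechanism has degree $2$ and still exposes every data bit.

Third, the set $E$ may depend on $\theta$ and on the functions $\kappa_j$, and we give no efficient way to find it. Our constants are also too large for direct use. The theorems determine how the number of exposed records scales, but they do not certify a particular release.

## 6 Conclusion

We showed that noiseless mechanisms compose when the budget counts exposed records. For statistics of bounded degree, the privacy risk above a negligible $\delta$ is confined to a small set that is fixed in advance. We determined the optimal exponents for the size of this set, against both passive and active attackers. A natural next step is to identify families of tables for which the set can be computed efficiently.
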